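\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Depth-independent consensus and flocking under decaying persistent excitation by nonlinear coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study delayed alignment models on a fixed rooted digraph when the communication over windows of fixed length may decay like $t^{-\beta}$. For linear coupling, consensus is known if $\beta\le1/\gamma_r$, where $\gamma_r$ is the maximal distance from the root. We ask what can be achieved with continuous, nondecreasing coupling laws acting componentwise. No odd law improves the bound $1/\gamma_r$. In contrast, a generic $1$-Lipschitz law gives consensus on every rooted digraph, with any bounded delays, in the whole optimal range $\beta\le1$. We compute the depth-independent critical exponent of every law that is linearly bounded near the origin, and the best possible exponent of convergence for laws that tolerate a given decay.

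For the Cucker--Smale model with $\beta<1$ and bounded, not necessarily radial, influence functions $\psi(x,y)\gtrsim(1+|x-y|)^{-\eta}$, $\eta>0$, a single law gives flocking on all rooted digraphs if $\beta+\eta<\frac{1-\beta}{2-\beta}$, and no law does if $\beta+\eta>\frac{1-\beta}{2-\beta}$. On strongly connected digraphs, one explicit law gives flocking in the whole optimal range $\beta+\eta\le1$.
\end{abstract}

\section{Introduction}

The Hegselmann--Krause model \cite{HK} and the Cucker--Smale model \cite{CS} describe how a group reaches a common opinion or a common velocity when each member reacts only to its differences from the others. In applications, information arrives with a delay, travels along a directed network, and is interrupted by failures. A central question is how little communication still guarantees consensus or flocking.

The obvious requirement is that the links of a rooted digraph carry infinite total weight. For undelayed reciprocal interactions this is enough \cite{HT}. For directed interactions it is not \cite{Moreau,BCGR}. Hence one usually assumes a Persistence Excitation Condition, that is, a fixed amount of communication in each time window of fixed length; see \cite{BF,ABR} and, for delayed models on strongly connected digraphs, \cite{CCP1}. The more general conditions in \cite{BCGR} concern weak limits of time translates of the weights, and so do not cover weights that tend to zero.

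Some results do allow the interaction to degenerate, but they deteriorate as the network grows. This is so for the slow loss of reciprocity in \cite{MG} and for the flocking thresholds on digraphs in \cite{DHK}. Our starting point is the recent work of Cicolani, Continelli and Pignotti \cite{CCP2}, where the communication per window may decay like $t^{-\beta}$ and the Cucker--Smale influence function like $r^{-\eta}$. On a digraph with maximal distance $\gamma_r$ from the root, they prove
\begin{equation}\label{known}
\text{consensus if }\ \beta\gamma_r\le1,\qquad\qquad\text{flocking if }\ (\beta+\eta)\gamma_r<1 .
\end{equation}
On deep networks these conditions allow almost no decay.

In this paper we ask whether this depth barrier belongs to alignment dynamics as such, or only to linear coupling. We replace each coordinate $z$ of the difference between two agents by $f(z)$, where $f$ is continuous, nondecreasing and has the sign of $z$. All agents use the same law $f$. They have no clock, no memory and no knowledge of the network. Nonlinear velocity couplings have been studied before, e.g.\ in \cite{HHK}, usually with $f$ odd. We show that the barrier persists for every odd law, and that it can be removed once oddness is given up.

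For the first-order model we prove three results.
\begin{itemize}
\item A generic $1$-Lipschitz law gives consensus on every rooted digraph, for all bounded delays and all $\beta\le1$. For $\beta>1$ every law fails, already for two agents. Arbitrary nonintegrable weights and unbounded delays are covered as well, provided that old information is eventually discarded and a bound on the waiting times, however large, is fixed before the law is chosen (Theorem \ref{generic}).
\item For each law with $f(z)=O(|z|)$ at the origin, the supremum of the exponents tolerated on all rooted digraphs is given by an explicit index of symmetry (Theorem \ref{index}).
\item Among the laws that tolerate an exponent $\beta\in(0,1)$ on all rooted digraphs, the best guaranteed exponent of convergence is $(1-\beta)^2/\beta$, and an explicit law attains it (Theorem \ref{rate}). Algebraic convergence is thus the unavoidable price of independence from the depth.
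\end{itemize}

For the second-order model, with $\beta<1$ and $\eta>0$, the curve
\[
\beta+\eta=\frac{1-\beta}{2-\beta}
\]
separates the parameters for which one law gives flocking on all rooted digraphs from those for which no law does (Theorem \ref{flock}). The region below it contains the flocking region in \eqref{known} for every $\gamma_r\ge3$. The negative statement allows nonradial influence functions, and the points on the curve are not decided. On strongly connected digraphs, one explicit law gives flocking whenever $\beta+\eta\le1$, which is the threshold for two agents (Theorem \ref{strong}).

The mechanism is simple. Suppose that an agent is pulled downwards through a weak link and held in place by a higher agent through a strong link. With an odd law, the higher agent feels only the holding force multiplied by a weak weight, so each level of a chain costs a factor $t^{-\beta}$. If, at some small scale, the upward response is much weaker than the downward one, the holding fails and the pull crosses the whole network undiminished. On rooted digraphs we need this in both directions, which is possible at alternating scales.

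Several earlier ideas are related to ours. Manfredi and Angeli \cite{MA} study monotone networks with one-sided interactions, and obtain exponential consensus under an integral connectivity condition. Charron-Bost and Moran \cite{CM} combine a minimum and a maximum phase to reach agreement on rooted networks, for agents with memory and counters. Propagating a bound along paths from a root is the method of \cite{CCP1,CCP2}. Linear chains with weak links in one direction and strong links in the other appear in the examples of \cite{MG}. To our knowledge, the removal of the depth barrier by a memoryless law and the thresholds above are new.

Section \ref{prelim} contains the definitions. Section \ref{first} treats the first-order model and Section \ref{second} the second-order one.

\section{Preliminary notions}\label{prelim}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without self-loops on $N\ge2$ vertices. We put $\chi_{ij}=1$ if $(j,i)\in\mathcal E$, in which case we say that $i$ listens to $j$, and $\chi_{ij}=0$ otherwise.

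\begin{defn}[Rooted digraph]
A vertex $r$ is a root if every other vertex can be reached from $r$ by a directed path. We then set $\gamma_r:=\max_i\operatorname{dist}(r,i)$. The set of roots is denoted by $\mathcal R$. The digraph is rooted if $\mathcal R\neq\emptyset$, and strongly connected if $\mathcal R=\mathcal V$.
\end{defn}

Note that a root listens only to roots. Throughout, the weights $\alpha_{ij}:[0,\infty)\to[0,1]$ are measurable, and the delays $\tau_{ij}:[0,\infty)\to[0,\infty)$ are continuous and satisfy $t-\tau_{ij}(t)\ge-\tau$ for some $\tau>0$. We say that the delays are \emph{bounded} if $\tau_{ij}\le\tau$.

\begin{defn}[Generalized Persistence Excitation Condition, \cite{CCP2}]
The weights have decay exponent $\beta\ge0$ if there are $T,\tilde\alpha>0$ such that
\begin{equation}\label{PE}
\int_t^{t+T}\alpha_{ij}(s)\,ds\ge\frac{\tilde\alpha}{(1+t)^\beta}\qquad\text{for all }t\ge0,\ (j,i)\in\mathcal E .
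\end{equation}
\end{defn}

\begin{defn}[Rounds]
Let $q>0$. An interval $[s,s']\subset[0,\infty)$ is a $q$-round for nonnegative functions $b_{ij}$ if, for every $(j,i)\in\mathcal E$,
\[
t-\tau_{ij}(t)\ge s\quad\text{for all }t\ge s',\qquad\text{and}\qquad
\int_{\{t\in[s,s']\,:\ t-\tau_{ij}(t)\ge s\}}b_{ij}(t)\,dt\ge q .
\]
\end{defn}

The union of $n$ consecutive $q$-rounds is an $nq$-round.

\begin{defn}[Coupling law]
A coupling law is a continuous nondecreasing function $f:\R\to\R$ with $zf(z)>0$ for $z\ne0$. Its reflection is the coupling law
\[
g(z):=-f(-z).
\]
For $z\in\R^d$ we write $F(z):=(f(z^1),\dots,f(z^d))$.
\end{defn}

Thus, for $z>0$, $f(z)$ is the upward and $g(z)$ the downward response to a gap $z$. The law is odd if $f=g$.

\begin{ex}[Staircase laws]\label{stair}
Let $0<\delta_0\le1$ and $0<\delta_{n+1}\le\delta_n/4$. Put $g=\delta_0$ on $[2\delta_1,\infty)$ and $f=\delta_1$ on $[2\delta_2,\infty)$. For $n\ge2$, on the interval $[2\delta_{n+1},\delta_{n-1}]$ put $g=\delta_n$ if $n$ is even and $f=\delta_n$ if $n$ is odd. Interpolate each function linearly on the remaining intervals of $(0,\infty)$. This defines a coupling law such that, for even $n$,
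\begin{equation}\label{steps}
g(z)\ge\delta_n\quad\text{if }z\ge2\delta_{n+1},\qquad\qquad f(z)\le\delta_{n+1}\quad\text{if }z\le\delta_n .
\end{equation}
For odd $n$, \eqref{steps} holds with $f$ and $g$ exchanged. Given $\rho\in(0,1)$, we denote by $f_\rho$ the staircase law with
\[
\delta_0=4^{-\rho/(1-\rho)},\qquad \delta_{n+1}=\delta_n^{1/\rho}.
\]
It is bounded and H\"older continuous, but not Lipschitz continuous.
\end{ex}

\section{The first-order alignment model}\label{first}

Given a coupling law $f$, we consider opinions $x_i(t)\in\R^d$ governed by
\begin{equation}\label{HK}
\frac{d}{dt}x_i(t)=\sum_{j\ne i}\chi_{ij}b_{ij}(t)\,F\big(x_j(t-\tau_{ij}(t))-x_i(t)\big),\qquad t>0,
\end{equation}
with continuous initial data on $[-\tau,0]$. The communication rates are
\begin{equation}\label{rates}
b_{ij}(t):=\frac1{N-1}\,\alpha_{ij}(t)\,\psi\big(x_i(t),x_j(t-\tau_{ij}(t))\big),
\end{equation}
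where the influence function $\psi:\R^d\times\R^d\to\R$ is positive, bounded and continuous. We put $K:=\|\psi\|_\infty$. For $f(z)=z$ this is the model of \cite{CCP2}. Carath\'eodory solutions exist \cite{HL}, and they are global by Lemma \ref{max} below. We do not need uniqueness, since our convergence results hold for every solution.

\begin{defn}[Consensus and universal laws]
A solution converges to consensus if $d(t):=\max_{i,j}|x_i(t)-x_j(t)|\to0$ as $t\to\infty$. A \emph{$\beta$-admissible system} is any choice of $N$, of the dimension, of a rooted digraph, of bounded delays, of an influence function, of weights satisfying \eqref{PE}, and of initial data. A coupling law is \emph{$\beta$-universal} if, for every $\beta$-admissible system, every solution of \eqref{HK} converges to consensus.
\end{defn}

Let $\mathcal X$ be the set of nondecreasing $1$-Lipschitz functions on $\R$ that vanish at $0$. With locally uniform convergence it is a compact metric space. Our first result is the following.

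\begin{thm}\label{generic}
Let $\Omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Omega(t)\ge t+1$. There is a dense $G_\delta$ set $\mathcal X_\Omega\subset\mathcal X$ of coupling laws with the following property. If $f\in\mathcal X_\Omega$, the digraph is rooted, and $[t,\Omega(t)]$ is a $1$-round for the weights $\alpha_{ij}$ for all large $t$, then every solution of \eqref{HK} converges to consensus.

In particular, the $1$-universal laws contain a dense $G_\delta$ subset of $\mathcal X$. For $\beta>1$, no coupling law is $\beta$-universal.
\end{thm}

\begin{oss}
The set $\mathcal X_\Omega$ depends only on $\Omega$. A suitable $\Omega$ exists as soon as $\int_0^\infty\alpha_{ij}=\infty$ and $t-\tau_{ij}(t)\to\infty$ on every arc. Note also that, in dimension one and for $f\in\mathcal X_\Omega$, system \eqref{HK} has the form studied in \cite{CCP2}, with the influence function $\psi(x,y)f(y-x)/(y-x)$. This function is bounded, and it is positive and continuous off the diagonal. An explicit $1$-universal law is given in Remark \ref{explicit}.
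\end{oss}

To decide which laws tolerate a given decay, we introduce the symmetry index
\[
I(f):=\sup_{L\in\mathbb N}\ \max\Big\{\liminf_{z\to0^+}\frac{\ln g(z)}{\ln f(Lz)},\ \liminf_{z\to0^+}\frac{\ln f(z)}{\ln g(Lz)}\Big\}\in[0,\infty].
\]

\begin{thm}\label{index}
Let $f$ be a coupling law.
\begin{itemize}
\item[(i)] If $f(z)=O(|z|)$ as $z\to0$ and $0\le\beta<1-I(f)$, then $f$ is $\beta$-universal.
\item[(ii)] If $\beta>\max\{0,1-I(f)\}$, then $f$ is not $\beta$-universal.
\item[(iii)] If $f$ is odd, $\gamma\in\mathbb N$ and $\beta>1/\gamma$, then consensus fails for a $\beta$-admissible system with $\gamma_r=\gamma$.
\end{itemize}
\end{thm}

The third result gives the exact trade-off between robustness and speed.

\begin{thm}\label{rate}
Let $0<\beta_0<1$, $0\le\beta\le\beta_0$ and
\[
\omega:=\frac{(1-\beta)(1-\beta_0)}{\beta_0}.
\]
\begin{itemize}
\item[(i)] With the law $f_{1-\beta_0}$, every solution of every $\beta$-admissible system satisfies $d(t)=O(t^{-\omega})$. In particular, this law is $\beta_0$-universal.
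\item[(ii)] For every $\beta_0$-universal law there are a $\beta$-admissible system with three agents and a solution such that $\limsup_{t\to\infty}t^{\omega'}d(t)=\infty$ for all $\omega'>\omega$.
\end{itemize}
\end{thm}

\subsection{Preliminary estimates}

Each coordinate of a solution of \eqref{HK} solves a scalar system
\begin{equation}\label{scalar}
\dot u_i(t)=\sum_{j\ne i}\chi_{ij}b_{ij}(t)f\big(u_j(t-\tau_{ij}(t))-u_i(t)\big),\qquad b_{ij}\ge0,\qquad\sum_{j\ne i}\chi_{ij}b_{ij}\le K .
\end{equation}
Below, $u$ is any solution of \eqref{scalar} with measurable rates on a rooted digraph, so the estimates will apply to the velocities in Section \ref{second} too. Observe that $-u$ solves \eqref{scalar} with $g$ in place of $f$. Constants $C$ may depend on the system and change from line to line.

\begin{lem}\label{max}
Let $\mathcal S=\mathcal V$ or $\mathcal S=\mathcal R$. Let $s\ge-\tau$ and $s'\ge\max\{s,0\}$ be such that $t-\tau_{ij}(t)\ge s$ for all $t\ge s'$ and all arcs. Then the supremum and the infimum of $\{u_i(t):i\in\mathcal S,\ t\ge s\}$ are attained at times in $[s,s']$.
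\end{lem}

\begin{proof}
For $t\ge s'$, let $U(t):=\max\{u_i(\sigma):i\in\mathcal S,\ \sigma\in[s,t]\}$. This function is nondecreasing and locally Lipschitz. Consider a time $t>s'$ at which $U$ is differentiable and \eqref{scalar} holds. If $u_i(t)<U(t)$ for all $i\in\mathcal S$, then $\dot U(t)=0$. If $u_i(t)=U(t)$ for some $i\in\mathcal S$, then $U-u_i$ has a minimum at $t$. Hence $\dot U(t)=\dot u_i(t)\le0$, because $i$ listens only to agents in $\mathcal S$. So $U$ is constant. The infimum is treated by considering $-u$.
\end{proof}

Taking $s=-\tau$ and $s'=0$, we see that solutions of \eqref{HK} are bounded. Therefore, along each of them,
\begin{equation}\label{lower}
b_{ij}\ge c_0\,\alpha_{ij}\qquad\text{for some }c_0>0 .
\end{equation}
We measure disagreement in a one-sided way. Put
\[
M(t):=\sup_{i\in\mathcal V,\ s\ge t}u_i(s),\qquad m(t):=\inf_{i\in\mathcal R,\ s\ge t}u_i(s),\qquad W(t):=M(t)-m(t),
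\]
and let $W^*$ be the same quantity for $-u$. Both $W$ and $W^*$ are nonnegative and nonincreasing. Writing $u_i-u_j=(u_i-u_r)+(u_r-u_j)$ with $r\in\mathcal R$, we get
\begin{equation}\label{twosides}
\max_{i,j}|u_i(t)-u_j(t)|\le W(t)+W^*(t).
\end{equation}
So it is enough to reduce $W$ and $W^*$ separately, possibly at very different times. In the following key estimate, the gain $\theta$ is not attenuated along the paths of the digraph.

\begin{prop}\label{key}
Let $\theta>0$, and let $t_0<\dots<t_{N+2}$ be such that each $[t_k,t_{k+1}]$ is a $q$-round for the rates $b_{ij}$. If
\begin{equation}\label{keyhyp}
q\,g(\theta)\ge2N\theta\qquad\text{and}\qquad K(t_{N+2}-t_0)f(2N\theta)\le\theta,
\end{equation}
then $W(t_{N+2})\le\max\{W(t_0)-\theta,\ 2N\theta\}$.
\end{prop}

\begin{proof}
Put $h:=2N\theta$ and $y_i:=M(t_0)-u_i$. Then $y_i\ge0$ on $[t_0,\infty)$ and
\begin{equation}\label{yeq}
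\dot y_i(t)=-\sum_{j\ne i}\chi_{ij}b_{ij}(t)f\big(y_i(t)-y_j(t-\tau_{ij}(t))\big).
\end{equation}
For $t\ge t_1$ the delayed values are nonnegative. Hence, when $y_i(t)\le h$, the contribution of each $j$ is at least $-\chi_{ij}b_{ij}(t)f(h)$, and $\dot y_i(t)\ge-Kf(h)$. By \eqref{keyhyp}, for $\ell\le h$ and $s\in[t_1,t_{N+2}]$,
\begin{equation}\label{persist}
y_i(s)\ge\ell\quad\Longrightarrow\quad y_i\ge\ell-\theta\ \text{ on }[s,t_{N+2}].
\end{equation}

By Lemma \ref{max}, $m(t_1)=u_r(s)$ for a root $r$ and a time $s\in[t_1,t_2]$. If $y_r(s)\le h$, then $W(t_{N+2})\le M(t_0)-m(t_1)\le h$ and we are done. Otherwise, we claim that
\begin{equation}\label{claim}
\operatorname{dist}(r,i)=k\quad\Longrightarrow\quad y_i\ge h-(2k+1)\theta\ \text{ on }[t_{k+2},t_{N+2}].
\end{equation}
For $k=0$ this follows from \eqref{persist}. Let $k\ge1$, and let $i$ listen to an agent $j$ at distance $k-1$. By induction, $y_j\ge h-(2k-1)\theta$ on $[t_{k+1},t_{N+2}]$. Suppose that $y_i<h-2k\theta$ throughout $[t_{k+1},t_{k+2}]$. At the times of this interval with $t-\tau_{ij}(t)\ge t_{k+1}$, the contribution of $j$ to \eqref{yeq} is then at least $b_{ij}(t)g(\theta)$. Integrating, we obtain
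\[
y_i(t_{k+2})\ge q\,g(\theta)-K(t_{k+2}-t_{k+1})f(h)\ge h-\theta,
\]
a contradiction. So $y_i\ge h-2k\theta$ at some time of the interval, and \eqref{persist} gives \eqref{claim}.

Since $k\le N-1$, all agents satisfy $y_i\ge\theta$ on $[t_{N+1},t_{N+2}]$. Lemma \ref{max} yields $M(t_{N+1})\le M(t_0)-\theta$. As $M$ is nonincreasing and $m$ is nondecreasing, the proof is complete.
\end{proof}

\begin{cor}\label{window}
Let the delays be bounded, and put $B:=(N+2)(\tau+T+2NT)$. Suppose that $\int_t^{t+T}b_{ij}\ge\eps>0$ for all arcs and all $t\in[s,s']$. Let $\theta>0$ and $\lambda:=\min\{\theta,\eps g(\theta)\}$. If $KBf(2N\theta)\le\lambda$, then
\[
W(s')\le\max\Big\{W(s)-\theta\Big\lfloor\frac{\lambda(s'-s)}{B\theta}\Big\rfloor,\ 2N\theta\Big\}.
\]
\end{cor}

\begin{proof}
Let $q:=2N\theta/g(\theta)$. Every subinterval of $[s,s']$ of length at least $\tau+T\lceil q/\eps\rceil$ is a $q$-round, and this number is at most $(\tau+T+2NT)\theta/\lambda$. Hence Proposition \ref{key} applies to every subinterval of length $B\theta/\lambda$, and we iterate it.
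\end{proof}

We shall often use the following condition on the rates: for some $c>0$,
\begin{equation}\label{E}
\int_t^{t+T}b_{ij}(s)\,ds\ge c\,t^{-\mu}\qquad\text{for all }t\ge1,\ (j,i)\in\mathcal E .
\end{equation}
We are free to decrease $c$. By \eqref{lower}, solutions of $\beta$-admissible systems satisfy \eqref{E} with $\mu=\beta$.

\subsection{Proof of the consensus results}

\begin{proof}[Proof of Theorem \ref{generic}]
Let $\Omega^{(l)}$ be the $l$-th iterate of $\Omega$. For $k\in\mathbb N$, let $U_k$ be the set of $f\in\mathcal X$ for which there are $\theta\in(0,k^{-2})$ and an integer $n\ge k/\theta$ with
\begin{equation}\label{Uk}
n\,g(\theta)>k\theta,\qquad k\,\Omega^{(kn^2)}(k)\,f(k\theta)<\theta .
\end{equation}
This set is open. To see that it is dense, take $f\in\mathcal X$ and $\sigma>0$, and define
\[
\tilde f(z):=f(\max\{z-\sigma,0\})\quad(z\ge0),\qquad \tilde f(z):=\min\{f(z),\max\{z,-\sigma\}\}\quad(z\le0).
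\]
Then $\tilde f\in\mathcal X$ and $\|\tilde f-f\|_\infty\le\sigma$. Moreover $\tilde f\in U_k$, since $\tilde f$ vanishes on $[0,\sigma]$ and is the identity on $[-\sigma,0]$. By Baire's theorem, the set $\mathcal X_\Omega$ of all $f$ such that both $f$ and $g$ lie in $\bigcap_kU_k$ is a dense $G_\delta$. Its elements are coupling laws, by the first inequality in \eqref{Uk}.

Let $f\in\mathcal X_\Omega$ and let $u$ be a coordinate of a solution. Take $k\ge\max\{2N,K,2N/c_0,W(0)\}$ so large that $[t,\Omega(t)]$ is a $c_0$-round for the rates whenever $t\ge k$. Let $\theta,n$ be as in \eqref{Uk}. The interval $[k,\Omega^{(kn^2)}(k)]$ splits into $kn\ge(N+2)n$ consecutive $q$-rounds with $q=c_0n$, and \eqref{Uk} implies \eqref{keyhyp}. Applying Proposition \ref{key} $n$ times, we get
\[
\lim_{t\to\infty}W(t)\le\max\{W(0)-n\theta,\ 2N\theta\}\le1/k .
\]
Hence $W\to0$. In the same way $W^*\to0$, and \eqref{twosides} gives consensus.

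If the delays are bounded and \eqref{PE} holds with $\beta\le1$, then $\int_{t+\tau}^{(1+t)^2}\alpha_{ij}\to\infty$. So $\Omega(t)=(1+t)^2$ serves for all $1$-admissible systems. Finally, let $\beta>1$. An agent starting at $1$ and listening to a root at $0$ with rate $a(1+t)^{-\beta}$ moves by at most $a\,g(1)/(\beta-1)$, which is less than $1$ for small $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{index}(i)]
Fix $\rho\in(I(f),1-\beta)$. There are arbitrarily small $\theta>0$ with $f(2N\theta)\le g(\theta)^{1/\rho}$. We take $c$ in \eqref{E} so small that $c\,g(\theta)\le\theta$ for small $\theta$, and we fix $a>0$ with $c\,2^{-\beta}a\ge BW(0)$. Define $t$ by $t^{1-\beta}g(\theta)=a$, so that $t\to\infty$ as $\theta\to0$. On $[t,2t]$ we may take $\eps=c(2t)^{-\beta}$, and then
\[
\lambda=\eps g(\theta)=\frac{c\,2^{-\beta}a}{t},\qquad f(2N\theta)=O\big(t^{-(1-\beta)/\rho}\big)=o(1/t).
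\]
Thus Corollary \ref{window} applies for small $\theta$, and gives
\[
W(2t)\le\max\{W(0)+\theta-c\,2^{-\beta}a/B,\ 2N\theta\}=2N\theta .
\]
So $W\to0$. Since $I(g)=I(f)$, also $W^*\to0$.
\end{proof}

For the staircase laws we use the constants
\[
A:=\max\{2,KB\},\qquad A':=(2N+1)A,\qquad C_0:=4B(2N+1).
\]

\begin{lem}\label{stairstep}
Let $f$ be a staircase law, let the delays be bounded, and let $n$ be even. Suppose that $t\ge C_0\ln(1/\delta_{n+1})$ and that $\int_s^{s+T}b_{ij}\ge\eps$ for all arcs and all $s\in[t,2t]$, where $A\delta_{n+1}/\delta_n\le\eps\le1/(2N)$. Then
\[
W(2t)\le\max\Big\{W(t)-\frac{\eps\delta_nt}{4B},\ A'\delta_{n+1}\Big\}.
\]
For odd $n$ the same holds for $W^*$.
\end{lem}

\begin{proof}
Let $\theta\in[A\delta_{n+1},\eps\delta_n]$. By \eqref{steps}, $\eps g(\theta)\ge\theta$ and $KBf(2N\theta)\le KB\delta_{n+1}\le\theta$. Corollary \ref{window} gives
\begin{equation}\label{onecycle}
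W(s+B)\le\max\{W(s)-\theta,\ 2N\theta\}\qquad\text{if }[s,s+B]\subset[t,2t].
\end{equation}
Since $t\ge2B$, each half of $[t,2t]$ contains at least $t/(4B)$ consecutive intervals of length $B$. In the first half we use $\theta=\eps\delta_n$. Either the conclusion follows, or $W(3t/2)\le2N\eps\delta_n\le1$. In the latter case, as long as $W(s)\ge A'\delta_{n+1}$, we may use $\theta=W(s)/(2N+1)$ in the second half. Then \eqref{onecycle} gives $W(s+B)\le e^{-1/(2N+1)}W(s)$. Hence $W(2t)\le\max\{A'\delta_{n+1},e^{-t/C_0}\}=A'\delta_{n+1}$. For odd $n$ we apply the argument to $-u$.
\end{proof}

\begin{prop}\label{decay}
Let $f=f_\rho$ and let the delays be bounded. If \eqref{E} holds with $0\le\mu\le1-\rho$, then
\[
W(t)+W^*(t)=O(t^{-\omega}),\qquad\omega:=\frac{(1-\mu)\rho}{1-\rho}.
\]
\end{prop}

\begin{proof}
We treat $W$ using even $n$; for $W^*$ one uses odd $n$. Assume $c\le1/(2N)$. Define $a$ by $c(2a)^{\rho-1}=A$, and put $t_n:=a/\delta_{n+1}$. For $1\le t\le t_n$,
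\[
c(2t)^{-\mu}\ge c(2t_n)^{\rho-1}=A\delta_{n+1}^{1-\rho}=A\delta_{n+1}/\delta_n .
\]
So, with $c_1:=c/(8B)$ and $n$ large, Lemma \ref{stairstep} gives
\begin{equation}\label{doubling}
W(2t)\le\max\{W(t)-c_1\delta_nt^{1-\mu},\ A'\delta_{n+1}\}\qquad\text{if }C_0\ln(1/\delta_{n+1})\le t\le t_n .
\end{equation}
We have $\delta_nt_n^{1-\mu}\ge\delta_nt_n^\rho=a^\rho$, whereas $W(t_n)-W(2t_n)\to0$ because $W$ converges. Therefore
\begin{equation}\label{start}
W(2t_n)\le A'\delta_{n+1}\qquad\text{for all large even }n .
\end{equation}

Now define $s_n$ by $c_1\delta_ns_n^{1-\mu}=A'\delta_{n-1}$. Then $s_n=C_1\delta_{n-1}^{-1/\omega}=C_1\delta_{n+1}^{-\rho^2/\omega}$ for a constant $C_1$, and $\rho^2/\omega\le1-\rho<1$. Hence there is an even $n_0$ such that, for all even $n\ge n_0$, we have \eqref{doubling}, \eqref{start} and
\[
C_0\ln(1/\delta_{n+1})\le s_n\le t_n,\qquad2t_{n-2}\le t_n,\qquad2s_{n-2}\le s_n .
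\]
Put $T_{n_0}:=2t_{n_0}$, $T_n:=2\max\{T_{n-2},s_n\}$ for $n>n_0$, and $C_2:=T_{n_0}/s_{n_0}\ge2$. By induction, using \eqref{doubling} at $t=T_n/2$,
\[
T_n\le2t_n,\qquad T_n\le C_2s_n,\qquad W(T_n)\le A'\delta_{n+1}.
\]
Thus, for $t\in[T_{n-2},T_n]$, we obtain $W(t)\le A'\delta_{n-1}=A'(C_1/s_n)^\omega\le A'(C_1C_2/t)^\omega$. Since $T_n\to\infty$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}(i)]
Apply Proposition \ref{decay} to each coordinate with $\rho=1-\beta_0$ and $\mu=\beta$, and use \eqref{twosides}.
\end{proof}

\begin{oss}\label{explicit}
The staircase law with $\delta_0=1/2$ and $\delta_{n+1}=\exp(-\delta_n^{-2})$ is $1$-universal. Indeed, Lemma \ref{stairstep} applies with $\eps=c/(2t)$ for $C_0\delta_n^{-2}\le t\le c\delta_n/(2A\delta_{n+1})$. For large even $n$ this range contains at least $\delta_n^{-2}$ successive doublings of $t$. Each of them lowers $W$ by $c\delta_n/(8B)$, unless it brings $W$ down to $A'\delta_{n+1}$. Since $\delta_n^{-1}\to\infty$, we get $W\to0$, and likewise $W^*\to0$.
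\end{oss}

\subsection{Proof of the optimality results}

The examples in this subsection are scalar and undelayed, with rates in $[0,1]$. They have the form \eqref{HK} with $\psi\equiv N-1$ and $\alpha_{ij}=b_{ij}$.

A \emph{chain} of length $\gamma$ consists of agents $1,\dots,\gamma$, with forward arcs $(k-1,k)$ for $2\le k\le\gamma$ and return arcs $(\gamma,k)$ for $1\le k<\gamma$. In addition, agent $1$ listens to at most two agents outside the chain. The chain is in \emph{holding mode} with parameter $\eps$ if its return arcs have rate $1$ and all other arcs entering its agents have rate $\eps$.

\begin{lem}\label{trap}
Suppose that, for some $L\in\mathbb N$ and $\rho\in(0,1]$,
\begin{equation}\label{dom}
g(z)\le f(Lz)^\rho\qquad\text{for all small }z>0 .
\end{equation}
Let $\nu\ge0$ be an integer, $\gamma:=\nu L+1$ and $p:=1+\rho+\dots+\rho^\nu$. For small $\eps>0$ there are numbers $0=h_1(\eps)\le\dots\le h_\gamma(\eps)$, nondecreasing in $\eps$ and tending to $0$ with $\eps$, with the following property. If all states lie in $[0,1]$ and a chain of length $\gamma$ is in holding mode, then
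\[
\frac d{dt}\min_{1\le k\le\gamma}\big(u_k-h_k(\eps)\big)\ge-C\eps^p\qquad\text{a.e.}
\]
If moreover $f(z)\ge z^3$ for small $z>0$, then $h_\gamma(\eps)\le C\eps^{1/3}$. Here $C$ does not depend on $\eps$.
\end{lem}

\begin{proof}
Put $\ell_0:=2g(1)\eps$ and, for $j=1,\dots,\nu$,
\[
z_j:=\min\{z>0:f(Lz)=\ell_{j-1}\},\qquad\ell_j:=\eps\,\ell_{j-1}^{\,\rho}.
\]
For small $\eps$ these numbers are well defined. They are nondecreasing in $\eps$ and tend to $0$ with $\eps$. We have $\ell_\nu=C\eps^p$ and, by \eqref{dom}, $\eps g(z_j)\le\ell_j$. Since $\ell_j\le C\eps$ for all $j$, the bound $f(z)\ge z^3$ implies $z_j\le C\eps^{1/3}$.

Let group $0$ consist of agent $1$. For $j\ge1$, let group $j$ consist of the agents $k=(j-1)L+2,\dots,jL+1$, and for these put $h_k:=h_{k-1}+z_j$. Suppose that the minimum is attained at an agent $k$ of group $j$. If $j\ge1$, then $u_{k-1}-u_k\ge-z_j$, so the forward arc contributes at least $-\eps g(z_j)\ge-\ell_j$ to $\dot u_k$. If $j=0$, the outside agents contribute at least $-\ell_0$. Also $u_\gamma-u_k\ge h_\gamma-h_k\ge0$, and therefore
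\[
\dot u_k\ge-\ell_j+f(h_\gamma-h_k).
\]
If $j<\nu$, then $h_\gamma-h_k\ge Lz_{j+1}$ and $\dot u_k\ge0$. If $j=\nu$, then $\dot u_k\ge-\ell_\nu$. At almost every time the derivative of the minimum equals $\dot u_k$ for a minimizing index $k$, and the lemma follows.
\end{proof}

\begin{cor}\label{nocons}
In the setting of Lemma \ref{trap}, if $\beta p>1$, then consensus fails for a $\beta$-admissible system with $\gamma_r=\gamma$. In particular, if \eqref{dom} holds with $1-\beta<\rho<1$, then $f$ is not $\beta$-universal.
\end{cor}

\begin{proof}
Let agent $1$ listen to a root with $u_0\equiv0$, and let the whole chain start at $1$. On $[n,n+1)$ use the holding mode with $\eps_n:=(n+n_0)^{-\beta}$. Then \eqref{PE} holds. The minimum in Lemma \ref{trap} does not decrease when $\eps$ is lowered. Hence, for large $n_0$,
\[
u_k(t)\ge1-h_\gamma(\eps_0)-C\sum_{n\ge0}\eps_n^p\ge\tfrac12\qquad\text{for all }t\ge0,\ k\ge1 .
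\]
For the last statement, note that $p\to1/(1-\rho)>1/\beta$ as $\nu\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{index}(ii) and (iii)]
In (ii) we may assume $\beta\le1$, by Theorem \ref{generic}. Choose $\rho$ with $1-\beta<\rho<\min\{1,I(f)\}$. By the definition of $I(f)$, \eqref{dom} holds for some $L$, possibly after exchanging $f$ and $g$. This exchange amounts to replacing $u$ by $-u$, so Corollary \ref{nocons} applies. For (iii), take $L=\rho=1$ and $\nu=\gamma-1$, so that $p=\gamma$.
\end{proof}

A universal law must therefore violate \eqref{dom}. The next lemma shows that this slows down motion in the opposite direction.

\begin{lem}\label{three}
Let $f$ be a coupling law and $0\le\beta<1$. There are a $\beta$-admissible system with agents $0,1,2$ and a solution for which $D:=u_0-u_2$ is nonnegative and nonincreasing, and has the following property. If $\rho\in(0,1)$ and $g(z)>f(z)^\rho$ for arbitrarily small $z>0$, then
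\[
\limsup_{t\to\infty}\ t^{(1-\beta)\rho/(1-\rho)}D(t)>0 .
\]
\end{lem}

\begin{proof}
The arcs are $(0,1)$, $(2,1)$ and $(1,2)$. Let $u_0\equiv0$, $u_1(0)=u_2(0)=-1$ and $\eps_k:=(1+k)^{-\beta}$. The only nonzero rate is
\[
b_{10}=\eps_k\ \text{ on }[3k,3k+1),\qquad b_{12}=1\ \text{ on }[3k+1,3k+2),\qquad b_{21}=\eps_k\ \text{ on }[3k+2,3k+3).
\]
Then \eqref{PE} holds with $T=6$. At each time one agent moves towards an agent at rest, without passing it. So $u_2\le u_1\le0$ and $D$ is nonincreasing.

Fix $z>0$. If $u_1-u_2\le z$ at time $3k+2$, then $u_2$ rises by at most $\eps_kf(z)$ in the next unit of time. Otherwise $u_1-u_2>z$ throughout $[3k+1,3k+2]$. In that case $\dot u_1\le-g(z)$ there, so $u_2(3k+3)\le u_1(3k+2)\le-g(z)$. Thus
\[
D(3k+3)\ge\min\{D(3k)-\eps_kf(z),\ g(z)\}.
\]
By induction, with $C$ independent of $z$,
\[
D(t)\ge\min\{1,g(z)\}-Cf(z)\,t^{1-\beta}\qquad\text{for all }t\ge1 .
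\]
Take a small $z$ with $g(z)>f(z)^\rho$, and define $t$ by $2Ct^{1-\beta}=f(z)^{\rho-1}$. Then $D(t)\ge f(z)^\rho/2$, which is a constant multiple of $t^{-(1-\beta)\rho/(1-\rho)}$. Finally, $t\to\infty$ as $z\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}(ii)]
By Corollary \ref{nocons}, for each $\rho\in(1-\beta_0,1)$ condition \eqref{dom} fails with $L=1$. So Lemma \ref{three} applies for every such $\rho$, and we let $\rho\downarrow1-\beta_0$.
\end{proof}

\section{The second-order alignment model}\label{second}

We now consider positions $x_i(t)\in\R^d$ and velocities $v_i(t)\in\R^d$ governed by
\begin{equation}\label{CS}
\begin{cases}
\dfrac d{dt}x_i(t)=v_i(t),\\[2mm]
\dfrac d{dt}v_i(t)=\displaystyle\sum_{j\ne i}\chi_{ij}b_{ij}(t)\,F\big(v_j(t-\tau_{ij}(t))-v_i(t)\big),
\end{cases}\qquad t>0,
\end{equation}
with the rates \eqref{rates} and continuous initial data on $[-\tau,0]$. We call the system \emph{$(\beta,\eta)$-admissible} if the digraph is rooted, the delays are bounded, \eqref{PE} holds, and the bounded continuous function $\psi$ satisfies, for some $\psi_*>0$,
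\begin{equation}\label{tail}
\psi(x,y)\ge\frac{\psi_*}{(1+|x-y|)^\eta}\qquad\text{for all }x,y\in\R^d .
\end{equation}
This includes the radial influence functions considered in \cite{CCP2}.

\begin{defn}[Flocking]
Let $d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|$ and $d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|$. A solution exhibits asymptotic flocking if $d_X$ is bounded and $d_V(t)\to0$ as $t\to\infty$.
\end{defn}

The main result of this section is the following.

\begin{thm}\label{flock}
Let $0\le\beta<1$ and $\eta>0$.
\begin{itemize}
\item[(i)] Suppose that $\beta+\eta<\frac{1-\beta}{2-\beta}$, and choose $\rho$ with $\frac1{2-\beta}<\rho\le1-\beta-\eta$. With the law $f_\rho$, every solution of every $(\beta,\eta)$-admissible system exhibits asymptotic flocking, and
\[
d_V(t)=O\big(t^{-(1-\beta)\rho/(1-\rho)}\big).
\]
\item[(ii)] Suppose that $\beta+\eta>\frac{1-\beta}{2-\beta}$. For every coupling law there is an undelayed $(\beta,\eta)$-admissible system, in dimension at most two, with a solution that does not exhibit asymptotic flocking.
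\end{itemize}
\end{thm}

\begin{oss}
The critical curve joins $(\beta,\eta)=(0,\frac12)$ to $(\frac{3-\sqrt5}2,0)$. For $\frac{3-\sqrt5}2<\beta<1$, a constant influence function suffices in (ii). Indeed, one can then choose $\rho\in(1-\beta,\frac1{2-\beta})$ and use either Corollary \ref{nocons} or Step 1 of the proof below. For smaller $\beta$ our counterexample uses a nonradial $\psi$, and we do not know whether the curve remains optimal among radial influence functions.
\end{oss}

On strongly connected digraphs no alternation of scales is needed, and the network does not affect the threshold at all.

\begin{thm}\label{strong}
Let $\beta\ge0$ and $\eta>0$.
\begin{itemize}
\item[(i)] Let $f(z)=z$ for $z\le0$ and $f(z)=e^{-1/z}$ for $z>0$. If $\beta+\eta\le1$, every solution of every $(\beta,\eta)$-admissible system on a strongly connected digraph exhibits asymptotic flocking. Moreover, $d_V(t)=O(\exp(-\sigma t^{1-\beta}))$ for some $\sigma>0$ depending on the solution.
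\item[(ii)] If $\beta+\eta>1$, then for every coupling law flocking fails for a $(\beta,\eta)$-admissible system of two agents that listen to each other, with $\psi(x,y)=(1+|x-y|)^{-\eta}$.
\end{itemize}
\end{thm}

\subsection{Proof of the flocking results}

Each coordinate of the velocities solves \eqref{scalar}. By Lemma \ref{max} the velocities are bounded. Hence $d_X(t)=O(t)$ and $|x_i(t)-x_j(t-\tau_{ij}(t))|\le d_X(t)+C$. By \eqref{PE} and \eqref{tail}, for $\xi\in[0,1]$,
\begin{equation}\label{boot}
d_X(t)=O(t^\xi)\quad\Longrightarrow\quad\text{\eqref{E} holds with }\mu=\beta+\eta\xi .
\end{equation}
We shall also use that $d_X(t)\le d_X(0)+\int_0^td_V(s)\,ds$.

\begin{proof}[Proof of Theorem \ref{flock}(i)]
If $d_X(t)=O(t^\xi)$, then \eqref{boot} and Proposition \ref{decay} give
\[
d_V(t)=O\big(t^{\Phi(\xi)-1}\big),\qquad\Phi(\xi):=1-\frac{(1-\beta-\eta\xi)\rho}{1-\rho}.
\]
The function $\Phi$ is affine, $\Phi(1)<1$, and $\Phi(0)<0$ because $\rho(2-\beta)>1$. So there is $\sigma>0$ with $\Phi(\xi)\le\xi-2\sigma$ on $[0,1]$. Integrating $d_V$, we may replace $\xi$ by $\max\{\xi-\sigma,0\}$. Starting from $\xi=1$, we reach $\xi=0$ in finitely many steps. Thus $d_X$ is bounded, and $d_V(t)=O(t^{\Phi(0)-1})$.
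\end{proof}

\begin{proof}[Proof of Theorem \ref{strong}(i)]
Consider one coordinate $u$ of the velocities. Since $\mathcal R=\mathcal V$, we have $|u_i-u_j|\le W$. Suppose that \eqref{E} holds with $0\le\mu\le1$. For $n\ge1$ put
\[
t_n:=\Lambda^n\quad\text{if }\mu=1,\qquad t_n:=\Lambda n^{1/(1-\mu)}\quad\text{if }\mu<1 .
\]
If $\Lambda$ is large, each $[t_n,t_{n+1}]$ splits into $N+2$ consecutive $q$-rounds with $q=2N$. For $\mu=1$ this is because $\int_{t+\tau}^{at}b_{ij}\to\infty$ as $a\to\infty$, uniformly in $t\ge1$. For $\mu<1$ it follows from $t_{n+1}-t_n\ge\Lambda^{1-\mu}t_{n+1}^\mu$.

Since $g(\theta)=\theta$, the first condition in \eqref{keyhyp} holds for all $\theta>0$. If $\theta\le\theta_n:=1/(8N\ln t_{n+1})$, then
\[
f(2N\theta)=\big(e^{-1/(4N\theta)}\big)^2\le4N\theta\,t_{n+1}^{-2},
\]
so the second condition holds for large $n$. Proposition \ref{key} now gives
\[
W(t_{n+1})\le W(t_n)-\min\Big\{\theta_n,\ \frac{W(t_n)}{2N+1}\Big\}.
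\]
As $\sum_n\theta_n=\infty$, we have $W(t_n)\le(2N+1)\theta_n$ for arbitrarily large $n$. As $\theta_{n+1}/\theta_n\to1$, for large $n$ this inequality passes from $n$ to $n+1$. Hence $W(t_n)\le C\big(\frac{2N}{2N+1}\big)^n$. In other words, for some $\sigma\in(0,1)$,
\[
d_V(t)=O(t^{-\sigma})\quad\text{if }\mu=1,\qquad d_V(t)=O\big(\exp(-\sigma t^{1-\mu})\big)\quad\text{if }\mu<1 .
\]

We use this three times together with \eqref{boot}. First, $\mu=1$ is allowed, so $d_X(t)=O(t^\xi)$ for some $\xi<1$. Then $\mu=\beta+\eta\xi<1$ is allowed, so $d_X$ is bounded. Finally, $\mu=\beta$ gives the stated rate.
\end{proof}

\begin{oss}
If $\beta+\eta\le1$, then \eqref{E} holds with $\mu=1$. The proof of Theorem \ref{generic} therefore shows that a generic law in $\mathcal X$ gives $d_V(t)\to0$ on every rooted digraph. What is lost above the critical curve, for such laws, is the boundedness of $d_X$.
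\end{oss}

\subsection{Proof of the optimality results}

\begin{proof}[Proof of Theorem \ref{strong}(ii)]
Work in dimension one without delays. Let $\alpha_{12}=\alpha_{21}=a(1+t)^{-\beta}$ and $x_1(0)=x_2(0)$, and let $w:=v_2-v_1$ start at $1$. As long as $w\ge1/2$,
\[
\dot w\ge-a\big(f(1)+g(1)\big)(1+t)^{-\beta}(1+t/2)^{-\eta}.
\]
The right-hand side is integrable. So, for small $a$, we have $w>1/2$ for all times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{flock}(ii)]
Decreasing $\eta$ only strengthens \eqref{tail}. So we may assume that $\mu:=\beta+\eta$ satisfies $\frac{1-\beta}{2-\beta}<\mu<1$. Fix $\rho$ with $1-\mu<\rho<\frac1{2-\beta}$.

\medskip\noindent\emph{Step 1: two simple cases.} Suppose that $g(z)>f(z)^\rho$ for arbitrarily small $z>0$. Use the solution of Lemma \ref{three} as velocities, with constant $\psi$ and equal initial positions. Then $d_X(t)\ge\int_0^tD\ge tD(t)$. This is unbounded, because $(1-\beta)\rho/(1-\rho)<1$.

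Suppose next that $f(z)<z^3$ for arbitrarily small $z>0$. Let one agent listen with rate $1$ to a faster root. The velocity gap solves $\dot w=-f(w)$. It needs a time at least $z^{-2}/2$ to fall from $z$ to $z/2$, and meanwhile the relative position grows by at least $1/(4z)$. So $d_X$ is again unbounded.

We may thus assume that $g(z)\le f(z)^\rho$ and $f(z)\ge z^3$ for small $z>0$. We apply Lemma \ref{trap} with $L=1$, and with $\nu\ge1$ so large that $\mu p>1$. Let $\gamma=\nu+1$. We shall construct rates in $[t^{-\mu},1]$ for which the velocities do not align and linked agents separate linearly. The separation will then justify the smallness of the rates.

\medskip\noindent\emph{Step 2: the network.} Take a root with $u_0\equiv0$ and two chains of length $\gamma$. The first agent of each chain listens to the root and to the last agent of the other chain. We start at time $t_0=2^{n_0}$, with both chains at the value $1$; translating $t_0$ to the origin will only change constants. All states remain in $[0,1]$.

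During the epoch $[2^n,2^{n+1})$, $n\ge n_0$, each arc is at each time either \emph{open}, with rate $1$, or \emph{closed}, with rate $\eps_n:=2^{-n\mu}$. The closed arcs contribute at most $G\eps_n$ to $|\dot u_i|$, where $G:=3\max\{f(1),g(1)\}$. Throughout an epoch one chain is in holding mode, and we call the other one \emph{free}. The roles are exchanged from one epoch to the next. We fix a small $\kappa>0$, depending only on $\gamma$, with $1/\kappa\in\mathbb N$. The integer $n_0$ is chosen last. All switching times will be integers.

\medskip\noindent\emph{Step 3: the velocities do not align.} Let $V_n$ be the smallest state in the holding chain at time $2^n$. By Lemma \ref{trap}, throughout the epoch all its states are at least
\[
V_n':=V_n-C\eps_n^{1/3}-C2^n\eps_n^p .
\]
During the last $\gamma\lceil1/\eps_n\rceil=o(2^n)$ units of time of the epoch, we open the forward arcs of the free chain and the arc that enters it from the holding chain. We close all other arcs entering its agents. Let $e_n:=((G+1)\eps_n)^{1/3}$. If the source of an open arc stays at or above a level $V$, then its target $k$ satisfies
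\[
\dot u_k\ge f(e_n)-G\eps_n\ge\eps_n\qquad\text{whenever }u_k\le V-e_n .
\]
So $u_k$ reaches $V-e_n$ within a time $1/\eps_n$, and does not fall below it afterwards. By induction along the chain, $V_{n+1}\ge V_n'-\gamma e_n$, whatever the free chain did earlier in the epoch. Since $\mu p>1$, these losses are summable. For large $n_0$, therefore,
\begin{equation}\label{high}
\text{at all times, all states of the holding chain lie in }[1-\kappa,1].
\end{equation}

\medskip\noindent\emph{Step 4: linked agents separate linearly.} Fix an integer $R\ge2/\min\{f(\kappa),g(\kappa)\}$. A \emph{move} consists in opening, for a time $R$, exactly one of the arcs entering the agents of the free chain. A \emph{pause} consists in closing all these arcs for a time $R/\kappa$. A \emph{cycle} has two parts.
\begin{itemize}
\item[(a)] For $k=1,\dots,\gamma$ in turn, a move raises agent $k$. The open arc comes from the holding chain if $k=1$, and from $k-1$ otherwise.
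\item[(b)] For $k=1,\dots,\gamma-1$ in turn, a move lowers agent $k$, and a pause follows. The open arc comes from the root if $k=1$, and from $k-1$ otherwise.
\end{itemize}
We fill the part of each epoch not used in Step 3 with cycles, the last one possibly incomplete.

The length of a cycle does not depend on $n$. Hence, for large $n_0$, the closed arcs displace an agent by at most $\kappa$ per cycle, and $G\eps_n\le\frac12\min\{f(\kappa),g(\kappa)\}$. By the choice of $R$, if the source stays at or above $V$ during a move, the target ends at or above $V-\kappa$. If the source stays at or below $V$, the target ends at or below $V+\kappa$. By \eqref{high} and induction on $k$, during the $l$-th pause of a cycle,
\[
u_k\le2k\kappa\quad\text{for }k\le l,\qquad u_k\ge1-(2k+1)\kappa\quad\text{for }k>l .
\]
The moves occupy a fraction $O(\kappa)$ of a cycle. So the mean of $u_k$ over a cycle is $\frac{k-1}{\gamma-1}+O(\kappa)$. Here and below, the constant in $O(\kappa)$ depends only on $\gamma$.

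Let $X_i(t):=\int_{t_0}^tu_i$, and let $S(t)$ be the time that a given chain has spent being free up to time $t$. Since the epochs are dyadic and alternate, both $S(t)$ and $t-S(t)$ are at least $t/3-o(t)$. For the $k$-th agent of this chain,
\[
X_k(t)=t-\frac{\gamma-k}{\gamma-1}\,S(t)+O(\kappa)\,t+o(t).
\]
Up to these errors, two agents of the chain are at least $S(t)/(\gamma-1)$ apart. Its first agent is at distance $t-S(t)$ from the root, and at distance $S(t)$ from the last agent of the other chain. If $\kappa$ is small enough, we conclude that
\begin{equation}\label{apart}
|X_i(t)-X_j(t)|\ge\frac t{4\gamma}\qquad\text{for all arcs }(j,i)\text{ and all large }t .
\end{equation}

\medskip\noindent\emph{Step 5: the weights and the influence function.} Label all $N=2\gamma+1$ agents by distinct integers $i$. In $\R^2$, put
\[
x_i(t):=(t+X_i(t),\ i),\qquad v_i(t):=(1+u_i(t),\ 0).
\]
The rates $b_{ij}$ are constant between consecutive integers. So there are continuous functions $\phi_{ij}$ with
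\[
\max\{b_{ij}(t),t^{-\eta}\}\le\phi_{ij}(t)\le1,
\]
and with equality on the left on every interval $[l+\frac14,l+\frac34]$, where $l\ge t_0$ is an integer. Put $\alpha_{ij}:=b_{ij}/\phi_{ij}\in[0,1]$. Since $b_{ij}(t)\ge t^{-\mu}$, we have $\alpha_{ij}(t)\ge t^{-\beta}$ on these intervals. Thus \eqref{PE} holds with $T=2$.

The curves $t\mapsto(x_i(t),x_j(t))$, $(j,i)\in\mathcal E$, are injective, proper and pairwise disjoint in $\R^2\times\R^2$. Hence
\[
\psi(x_i(t),x_j(t)):=(N-1)\,\phi_{ij}(t)
\]
defines a bounded continuous function on a closed set. By \eqref{apart}, it satisfies \eqref{tail} on that set for some $\psi_*>0$. We extend it by Tietze's theorem, and take the maximum of the extension with $\psi_*(1+|x-y|)^{-\eta}$. The resulting system is $(\beta,\eta)$-admissible, and its rates \eqref{rates} along $(x,v)$ are the $b_{ij}$ constructed above. So $(x,v)$ solves \eqref{CS}, and $d_V\ge1-\kappa$ for all times by \eqref{high}.
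\end{proof}

\end{document}
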